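\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZN}{\mathbb{Z}}
\newcommand{\QN}{\mathbb{Q}}
\newcommand{\RN}{\mathbb{R}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{MIN}}
\newcommand{\Cinf}{\mathcal{C}^{\infty}_{\mathrm{c}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\E}{\mathrm{e}}
\DeclareMathOperator{\Reach}{Reach}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

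\begin{document}

\title[Reachable Minimizers of the Gauss--Seidel Method]{Reachable Minimizers of the Gauss--Seidel Method: Analytic Sets and Non-Hyperarithmetical Limits in Three Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 90C25, 03D78; Secondary 03D55, 03E15}

\begin{abstract}
This paper studies which minimizers can be limits of the exact cyclic Gauss--Seidel method.
For a computable function and a computable initial vector, these limits form an effectively analytic set.
It is shown that every effectively analytic subset of a fixed segment in $\RN^3$ occurs, for a computable, infinitely differentiable, jointly convex function on a cube whose minimizers form that segment.
The prescribed set is obtained from each initial vector outside one plane by varying the tie-breaking. Alternatively, all steps can be made unique and computable, and the set is obtained by varying the initial vector outside that plane.
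In particular, the reachable minimizers can be exactly the non-hyperarithmetical ones.
If all runs are required to converge, the possible sets are exactly the nonempty effectively analytic sets with a dense sequence computable from the halting problem. One of them is the set of all non-computable minimizers.
Three variables are necessary: for a computable function of two variables that is convex in each variable, the halting problem computes a minimizer reachable from a given computable initial vector, whenever there is one.
\end{abstract}

\keywords{Convex optimization, Gauss--Seidel method, reachability, computability, analytic sets, hyperarithmetical numbers}

\maketitle

% ======================================================================
\section{Introduction}
\label{sec:Intro}

When an optimization problem has many solutions, the algorithm decides which of them the user gets to see.
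It is of little help that the problem has a simple solution if no execution of the algorithm converges to it.
This paper examines how far apart the solutions of a problem and the limits of an algorithm can be.

We consider the minimization of a continuous function $f$ over a rectangle $\R=\R_1\times\dots\times\R_m\subset\RN^m$, where the $\R_\ell$ are compact intervals.
Starting from $\bx^{(0)}\in\R$, the Gauss--Seidel method chooses
\begin{equation}
\label{equ:GS}
 x^{(k)}_\ell\in\arg\min_{y\in\R_\ell} f\big(x^{(k)}_1,\dots,x^{(k)}_{\ell-1},y,x^{(k-1)}_{\ell+1},\dots,x^{(k-1)}_m\big)
\end{equation}
for $\ell=1,\dots,m$ and $k=1,2,\dots$.
Any sequence obtained in this way is called a \emph{run}, and a global minimizer is \emph{reachable} if a run converges to it.

Boche, Pohl, and Poor \cite{BPP} raised the issue that the computable minimizers of a computable function might all be unreachable.
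They constructed a function of two variables, convex in each variable, whose minimizers form a segment and for which only two non-computable points are ``reachable along the coordinate $x_2$''.
Their notion is defined by one-sided limits of the $\arg\min$-operation, and we compare it with ours in Remark~\ref{rem:BPP}.
The two points in their example can be computed from the halting problem.
This leaves open which sets of minimizers can be reachable, and how badly non-computable their elements can be.

We answer both questions for functions on $[-1,1]^3$ whose minimizers form the segment $S=\{(0,a,a):|a|\le1\}$, and for initial vectors with $x_2\ne x_3$.
All functions that we construct on this cube are computable, infinitely differentiable, and jointly convex.
\begin{itemize}
\item The sets of reachable minimizers are exactly the effectively analytic ($\Sigma^1_1$) subsets of $S$ (Proposition~\ref{prop:Upper} and Theorem~\ref{thm:Main}).
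So the method may have convergent runs from every such initial vector, although no iterate of the halting problem along a computable ordinal computes a limit, or a stopping time for each accuracy, for any of them.
\item If all runs converge, the only further restriction is that the set has a dense sequence computable from the halting problem (Theorem~\ref{thm:AllConv}).
In particular, the method can have unique and computable steps, converge from every initial vector, and reach precisely the non-computable minimizers.
\item In two variables, with $f$ convex in each variable, the set reachable from one initial vector is $\sigma$-compact. For computable data it is empty or has a point computable from the halting problem (Theorem~\ref{thm:Plane}).
\end{itemize}

Apart from \cite{BPP}, the closest work is that of Bolte and Pauwels \cite{BoltePauwels}. For each finite $K\ge2$, they give a convex $\mathcal C^K$ function in the plane with a bounded divergent Gauss--Seidel run.
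The idea of making the iteration circle along prescribed sublevel sets is taken from their paper and from Powell's non-convex example \cite{Powell}.
Here we have to control the limits of all runs at once.
Non-computability of optimizers is studied in \cite{LeeBocheKutyniok}.
Neumann \cite{Neumann} shows that finding convergence rates for a class of fixed point iterations is equivalent to the limit operator, which is again the level of the halting problem.
Our characterization is modeled on the theorems of Mazurkiewicz and Heins, by which the sets of asymptotic values of meromorphic functions are the analytic sets (see \cite{CantonDrasinGranados}).
Non-Borel limit sets also occur in topological dynamics \cite{JacksonManceRoth}, and $\Sigma^1_1$-hardness is familiar from nondeterministic programs \cite{Harel}.
We know of no earlier result of this kind for the Gauss--Seidel method.

Section~\ref{sec:Notation} collects the required facts from computability theory, and Section~\ref{sec:Runs} states the questions and proves upper bounds.
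Sections~\ref{sec:Main} and~\ref{sec:AllConv} construct functions that attain these bounds.
Section~\ref{sec:Plane} treats two variables.
Extensions and a discussion follow in Sections~\ref{sec:Ext} and~\ref{sec:Summary}, and the appendix supplies two auxiliary functions.

% ======================================================================
\section{Notation and preliminaries}
\label{sec:Notation}

We write $\NN=\{1,2,\dots\}$, and $\M_\R(f)$ is the set of global minimizers of $f$ on $\R$.
The solutions of a one-dimensional problem \eqref{equ:GS} are called \emph{local minimizers}.

\subsection{Computable analysis}

Computable numbers, sequences, and continuous functions are understood as in \cite{Weihrauch}.
For a computable rectangle $\R$, the class $\Cinf(\R)$ consists of the infinitely differentiable functions whose partial derivatives of all orders form a computable family of continuous functions.
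A set is \emph{effectively open} if it is the union of a computable list of basic open sets, and its complement is then \emph{effectively closed}.

The Turing jump of an oracle $\mu$ is denoted by $\mu'$, and $0'$ is the halting problem.
By the limit lemma, the limit of a convergent sequence is uniformly computable from the jump of any representation of the sequence.
Conversely, every $0'$-computable sequence of reals $a_i$ has the form $a_i=\lim_n a_{i,n}$ with a computable double sequence of rationals.

Let $X$ be a computable rectangle or a countable power of one.
Computable images of effectively closed subsets of $X$ are effectively closed, and $\mu'$ decides whether a $\mu$-effectively closed subset of $X$ is empty.
If it is not empty, then by the \emph{low basis theorem} \cite{JockuschSoare} some member has a representation whose jump is computable from $\mu'$, uniformly in an index of the set.
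The usual statement for Cantor space transfers to $X$ by a computable surjection.

\subsection{Effectively analytic sets}

\begin{definition}
A set $A\subset\RN^m$ is \emph{effectively analytic}, or $\Sigma^1_1$, if it is the projection of an effectively closed set $C\subset\RN^m\times\NN^\NN$.
Complements of such sets are called $\Pi^1_1$.
A number or a sequence is \emph{hyperarithmetical} if it is computable from an iterate of the jump along a computable ordinal.
\end{definition}

We use the following classical facts \cite{Moschovakis,Sacks}.
An arithmetical condition preceded by existential quantifiers over reals or real sequences defines a $\Sigma^1_1$ set.
The hyperarithmetical oracles are closed under the jump and under Turing reduction.
The set of hyperarithmetical numbers is $\Pi^1_1$, and $\{a\}$ is $\Sigma^1_1$ if and only if $a$ is hyperarithmetical.
We also need two standard normal forms.

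\begin{lemma}
\label{lem:Normal}
From an index of a $\Sigma^1_1$ set $A\subset[-1,1]$ one can compute the following.
\begin{enumerate}
\item A decidable tree $T$ of finite strings over a countable alphabet, containing the empty string, with computable labels $a_\sigma\in\QN\cap[-1,1]$. The labels converge along every infinite path, and $A$ is the set of these limits.
\item Computable continuous $1$-periodic functions $g:\RN\to[-1,1]$ and $u_j:\RN\to[0,1]$, $j\in\NN$, such that $A=g(P)$, where $P=\{s:u_j(s)>0\text{ for all }j\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be the projection of $C$.
1) Take the strings $(q_1,n_1),\dots,(q_j,n_j)$ with $q_i\in\QN\cap[-1,1]$ and $|q_{i+1}-q_i|\le2^{-i}$ for which no set
\[
 [q_i-2^{1-i},q_i+2^{1-i}]\times\{\omega\in\NN^\NN:\omega\text{ extends }(n_1,\dots,n_i)\},\qquad i\le j,
\]
is contained in one of the first $i$ basic open sets listed for the complement of $C$.
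Label such a string by $q_j$, and the empty string by $0$.
An infinite path determines a point of $C$, and every point of $C$ arises from a path.

2) Identify $\NN^\NN$ with the irrational numbers in $[-1,1]$.
Then $C$ is the intersection of a computable sequence of effectively open subsets of $[-1,1]^2$.
Pull these back by a computable $1$-periodic curve that fills the square, and let $g$ be the first component of the curve.
The $j$th preimage is the set where a weighted sum $u_j$ of periodic tent functions is positive.
\end{proof}

% ======================================================================
\section{Runs and reachable minimizers}
\label{sec:Runs}

\begin{definition}[Reachable minimizers]
For $W\subset\R$, let $\Reach(f,W)$ be the set of points of $\M_\R(f)$ that are limits of runs with $\bx^{(0)}\in W$.
For a single initial vector we write $\Reach(f,\bx^{(0)})$.
A \emph{modulus} of a run with limit $\widehat\bx$ is a function $\mu:\NN\to\NN$ such that $\|\bx^{(k)}-\widehat\bx\|\le2^{-n}$ whenever $k\ge\mu(n)$.
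\end{definition}

Following \cite{BPP}, an \emph{assignment function} $G_\ell$ selects one local minimizer in the variable $x_\ell$ for each value of the other variables.
Our upper bounds concern all runs. In our main constructions every run is generated by fixed assignment functions, so nothing is gained there from letting the choices depend on $k$.

\begin{remark}
\label{rem:BPP}
In \cite{BPP}, a minimizer $(\widehat x_1,\widehat x_2)$ is reachable along $x_2$ if it is a one-sided limit of $(G_1(x_2),x_2)$ as $x_2\to\widehat x_2$.
This notion does not describe the limits of runs.
For the function $f_2$ of that paper, every run has $x_2^{(1)}=0$, and after that any global minimizer may be chosen as the next iterate.
So all minimizers of $f_2$ are reachable in the present sense.
\end{remark}

\begin{question}
\label{q:Sets}
Which sets are of the form $\Reach(f,W)$ for a computable smooth convex $f$? Which oracle suffices to compute a point of such a set, if it is nonempty?
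\end{question}

\begin{question}
\label{q:Conv}
How do the answers change if all runs converge?
\end{question}

We begin with upper bounds, which need no convexity.

\begin{proposition}
\label{prop:Upper}
Let $f$ be a computable continuous function on a computable rectangle $\R$. Let $W\neq\emptyset$ be the union of a computable sequence of effectively closed sets $W_j\subset\R$.
\begin{enumerate}
\item $\Reach(f,W)$ is $\Sigma^1_1$.
\item If a run from $W$ converges to a global minimizer with modulus $\mu$, then $\Reach(f,W)$ contains a $\mu'$-computable point.
\item If every run from $W$ converges to a global minimizer, then $\Reach(f,W)$ contains a dense $0'$-computable sequence.
\end{enumerate}
\end{proposition}

\begin{proof}
Minimizing $f$ over one variable gives a computable continuous function of the others.
Hence the set $X_j$ of runs from $W_j$ is effectively closed in the countable power of $\R$, uniformly in $j$.
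The set $\M_\R(f)$ is effectively closed as well.
Convergence to a given point is an arithmetical condition, which proves 1).
For 2), apply the low basis theorem to the pairs consisting of a run in $X_j$ and a global minimizer to which it converges with modulus $\mu$.
These form a $\mu$-effectively closed set, which is nonempty for some $j$.

For 3), let $B$ be a closed rational ball, and let $X_{j,B,n}$ be the set of runs in $X_j$ with $\bx^{(k)}\in B$ for all $k\ge n$.
Using $0'$, list those of these effectively closed sets that are nonempty.
By the low basis theorem and the limit lemma, $0'$ uniformly computes the limit of one member of each, and this limit lies in $B\cap\Reach(f,W)$.
Every reachable point lies in arbitrarily small balls $B$ that occur in the list, so the sequence is dense.
\end{proof}

% ======================================================================
\section{Prescribing the reachable minimizers}
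\label{sec:Main}

In this section and the next, $\R=[-1,1]^3$ and
\[
 S_A=\{(0,a,a):a\in A\},\qquad S=S_{[-1,1]},\qquad \Omega=\{\bx\in\R:x_2\ne x_3\}.
\]
Proposition~\ref{prop:Upper} applies to $W=\Omega$ and to every computable initial vector.
The following converse to its first statement answers Question~\ref{q:Sets}.

\begin{theorem}
\label{thm:Main}
For every $\Sigma^1_1$ set $A\subset[-1,1]$ there are jointly convex functions $f_0,f_1\in\Cinf(\R)$, computable from an index of $A$, with the following properties.
\begin{enumerate}
\item Both functions have minimum value $0$, and their set of minimizers is $S$.
\item Let $f\in\{f_0,f_1\}$. A run from $\R\setminus\Omega$ enters $S$ in its first step and is constant afterwards. A run from $\Omega$ stays in $\Omega$, is generated by fixed assignment functions, and satisfies
\[
 \dist(\bx^{(k)},S)\le 1/k\qquad\text{and}\qquad f(\bx^{(k)})\le2^{-k}\qquad\text{for all }k\in\NN.
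\]
\item All local minimizers of $f_0$ are unique, and its three assignment functions are computable continuous functions.
\item $\Reach(f_0,U)=S_A$ for every nonempty relatively open set $U\subset\Omega$.
\item $\Reach(f_1,\bx^{(0)})=S_A$ for every $\bx^{(0)}\in\Omega$.
\end{enumerate}
\end{theorem}

\begin{remark}
Some initial vectors have to be excluded, because a run may stay at any global minimizer.
The case $A=\emptyset$ is allowed, and then every run from $\Omega$ diverges.
For $A=\{a\}$, the theorem and Proposition~\ref{prop:Upper} show that $(0,a,a)$ can be the only minimizer reachable from $\Omega$ exactly if $a$ is hyperarithmetical.
For instance, $a$ may encode all true sentences of first-order arithmetic.
\end{remark}

\begin{corollary}
\label{cor:Hyp}
There is a jointly convex $f\in\Cinf(\R)$ with $\M_\R(f)=S$ such that, from every $\bx^{(0)}\in\Omega$, a minimizer is reachable if and only if it is not hyperarithmetical.
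No convergent run from $\Omega$ has a hyperarithmetical modulus.
\end{corollary}

A \emph{target sequence} is a computable sequence of continuous $1$-periodic functions $\zeta_n:\RN\to[-1,1]$.
We first encode $A$ by the pointwise limits of a target sequence.
Then we construct a convex function for which each run follows $\{\zeta_n(s)\}_{n\in\NN}$ for one value of $s$.

\subsection{Encoding the set}

\begin{lemma}
\label{lem:Code}
From an index of a $\Sigma^1_1$ set $A\subset[-1,1]$ one can compute a target sequence such that, for every interval $J$ of positive length,
\[
 A=\big\{\textstyle\lim_n\zeta_n(s): s\in J\text{ and the limit exists}\big\}.
\]
\end{lemma}

\begin{proof}
List the tree of Lemma~\ref{lem:Normal} computably as $\sigma_0,\sigma_1,\dots$, with repetitions allowed and with $\sigma_1$ the empty string.
Let
\[
 D_n(s)=\lfloor n!\,s\rfloor-n\lfloor(n-1)!\,s\rfloor\in\{0,\dots,n-1\}
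\]
be the $n$th digit of the factorial expansion of $s$, and put $\tau_n=\sigma_{D_n(s)}$.
If $\tau_n$ is an initial segment of $\tau_{n+1}$, possibly equal to it, let
\[
 w_n(s)=\big(1-2^{-|\tau_n|}\big)\min\big\{1,(n+2)\dist\big((n+1)!\,s,\ZN\big)\big\},
\]
where $|\tau_n|$ is the length of the string. Otherwise let $w_n(s)=0$. Define
\[
 \zeta_{2n-1}=w_na_{\tau_n}-(1-w_n),\qquad \zeta_{2n}=w_na_{\tau_n}+(1-w_n).
\]
The strings $\tau_n,\tau_{n+1}$ change only at multiples of $1/(n+1)!$, where the second factor of $w_n$ vanishes.
So these functions are continuous and piecewise linear with rational data, and they form a target sequence.

Suppose that $\zeta_n(s)$ converges. Then $w_n(s)\to1$.
Hence the $\tau_n$ eventually form a chain whose lengths tend to infinity.
They determine an infinite path, and $\lim\zeta_n(s)=\lim a_{\tau_n}\in A$.

Conversely, let $a\in A$ be the limit along a path $\omega$.
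Choose $N\ge2$ and $l\in\ZN$ with $[l/N!,(l+1)/N!]\subset J$.
For $n>N$, choose $D_n\in\{1,\dots,n-2\}$ such that $\sigma_{D_n}$ is the longest initial segment of $\omega$ among $\sigma_1,\dots,\sigma_{n-2}$.
Then $s=l/N!+\sum_{n>N}D_n/n!$ lies in $J$ and has these digits.
For $n>N$, the fractional part of $(n+1)!\,s$ lies between $1/(n+2)$ and $(n+1)/(n+2)$.
Thus $w_n(s)=1-2^{-|\tau_n|}\to1$ and $\zeta_n(s)\to a$.
\end{proof}

\subsection{A convex function that follows a target sequence}

\begin{proposition}
\label{prop:Realize}
From a target sequence one can compute jointly convex $f_0,f_1\in\Cinf(\R)$ with Properties 1)--3) of Theorem~\ref{thm:Main} such that the following holds.
Every run of $f_0$ or $f_1$ from $\Omega$ has a \emph{phase} $s\in\RN$. The run converges if and only if $a=\lim_n\zeta_n(s)$ exists, and its limit is then $(0,a,a)$.
For $f_0$, the phase is $1/|x_2^{(0)}-x_3^{(0)}|$.
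For $f_1$, the phases of the runs from any fixed $\bx^{(0)}\in\Omega$ include an interval of positive length.
\end{proposition}

The idea is to let $1/|x_2-x_3|$ grow by exactly, or almost exactly, $2$ in each sweep.
Its size serves as a clock, and its fractional part stores the phase.
The steps then have length of order $1/k$, which is enough to travel any distance along $S$.

\begin{proof}
We construct $f=f_\varepsilon$ for $\varepsilon\in\{0,1\}$.

\emph{1) Definition of $f$.}
Convolve $\zeta_n$ with a nonnegative smooth kernel so narrow that the values change by at most $2^{-n}$.
This affects neither convergence nor limits. So we may assume that the $\zeta_n$ are smooth with uniformly computable derivatives, and we compute integer Lipschitz constants $L_n$ for them.
Let $\eta$ be a nondecreasing smooth function with computable derivatives that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
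With $b_n=2^{n^2}$, define the locally finite sums
\begin{align*}
 Y(\theta)&=\zeta_1(\theta)+\sum_{n\ge2}\eta(\theta-b_n)\big(\zeta_n(\theta)-\zeta_{n-1}(\theta)\big),\\
 \Lambda(\theta)&=1+\sum_{n\ge1}L_n\,\eta(\theta-b_n+1),
\end{align*}
and put $\rho(\theta)=\varepsilon\,2^{-\theta}/\Lambda(\theta)$.
For $n\ge2$ and $b_n\le\theta<b_{n+1}$, the value $Y(\theta)$ is a convex combination of $\zeta_{n-1}(\theta)$ and $\zeta_n(\theta)$, and it equals $\zeta_n(\theta)$ if $\theta\ge b_n+1$. In particular, $|Y|\le1$. Let
\[
 \gamma(u)=\frac{u}{1+|u|},\qquad Z(u)=(1-|u|)\,Y(1/|u|)\quad(0<|u|\le1).
\]
Note that $1/|\gamma(u)|=1/|u|+1$. For $u\ne0$ and $\theta=1/|u|$, set
\begin{align*}
 h_1(u,x_1)&=\Big(x_1+\frac{\sgn u}{\theta+1}\Big)\Big(x_1+\frac{\sgn u}{\theta+1+\rho(\theta)}\Big),&&|u|\le2,\\
 h_2(u,x_2,x_3)&=(x_2-x_3)^2+2\gamma(u)x_3+\frac{|u|}{4-|u|}\big(x_2-Z(u)\big)^2+2,&&|u|\le1.
\end{align*}
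For fixed $u$, both are quadratic functions with positive definite Hessian. Moreover, $h_2\ge1$ because $|\gamma(u)|\le1/2$.

Let $\psi(t)=t\,\E^{-1/t}$ for $t>0$ and $\psi(t)=0$ for $t\le0$.
This function is smooth and convex, and it is strictly increasing on $[0,\infty)$.
Lemma~\ref{lem:Weight} gives weights $v_i(u)>0$ such that $E_i=v_i(u)^2\psi(h_i)$, extended by zero to $u=0$, is in $\Cinf$, satisfies $0\le E_i\le u^4$, and makes $u^2+E_i$ convex.
With $d=x_2-x_3$ and the smoothed maximum $\Phi$ of Lemma~\ref{lem:Max}, define
\[
 F_1=d^2+E_1(d,x_1),\qquad F_2=x_1^2+E_2(x_1,x_2,x_3),\qquad f=\Phi\big(\psi(F_1),\psi(F_2)\big).
\]
Since $\psi$ and $\Phi$ are convex and nondecreasing, $f\in\Cinf(\R)$ is jointly convex.
It is nonnegative and vanishes exactly where $d=x_1=0$. This is Property~1).

\emph{2) The local minimizers.}
Write $u_1=d$ and $u_2=x_1$, and let $\{i,j\}=\{1,2\}$. We claim that
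\begin{equation}
\label{equ:Dom}
 f\ge\psi(\psi(F_i)),\qquad\text{with equality if }u_i\ne0\text{ and }|u_j|\le|\gamma(u_i)|.
\end{equation}
By Lemma~\ref{lem:Max}, it suffices to show that the last condition implies $\psi(F_j)\le\psi(F_i)/2$.
This is clear if $u_j=0$. Otherwise, $\theta=1/|u_i|\ge1/2$ gives
\[
 \frac1{F_j}\ge\frac1{u_j^2+u_j^4}\ge\frac1{u_j^2}-1\ge(\theta+1)^2-1\ge\theta^2+1\ge\frac1{F_i}+1,
\]
and so $\psi(F_j)\le\E^{-1}\psi(F_i)$.
By \eqref{equ:Dom}, if all minimizers of $F_i$ on a segment satisfy the condition for equality, then $F_i$ and $f$ have the same minimizers on this segment.

Consider the variable $x_1$, with $d\ne0$ fixed.
The function $F_1$ is minimal exactly on the closed interval between the roots of $h_1$, and there $|x_1|\le|\gamma(d)|$.
So the local minimizers of $f$ are the numbers $x_1$ with
\begin{equation}
\label{equ:Step1}
 \sgn x_1=-\sgn d,\qquad \frac1{|x_1|}=\frac1{|d|}+1+e,\qquad 0\le e\le\rho(1/|d|).
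\end{equation}
Now fix $x_1\ne0$. Then $F_2$ is a strictly increasing function of $h_2$.
Its unique minimizers in $x_2$ and in $x_3$ are, respectively,
\begin{equation}
\label{equ:Step23}
 x_2=\Big(1-\frac{|x_1|}4\Big)x_3+\frac{|x_1|}4Z(x_1),\qquad x_3=\Pi\big(x_2-\gamma(x_1)\big),
\end{equation}
where $\Pi$ is the projection onto $[-1,1]$.
The first satisfies $|d|\le|x_1|/2\le|\gamma(x_1)|$, and the second satisfies $|d|\le|\gamma(x_1)|$.
Hence they are the unique local minimizers of $f$.
In the remaining cases, namely $d=0$ in the first step and $x_1=0$ in the other two, the segment meets $S$ in exactly one point, which is the local minimizer.

For $\varepsilon=0$ we thus have $G_1=-\gamma(x_2-x_3)$, while $G_2$ and $G_3$ are given by \eqref{equ:Step23}, with $|x_1|Z(x_1)$ read as $0$ at $x_1=0$.
Since $|Z|\le1$, these are computable continuous functions.
This proves Property~3). The statement about runs from $\R\setminus\Omega$ follows as well.

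\emph{3) The clock.}
Consider a run from $\Omega$, and write $t_k=x_1^{(k)}$ and $d_k=x_2^{(k)}-x_3^{(k)}$.
We show by induction that
\begin{equation}
\label{equ:NoClip}
 d_k=\gamma(t_k)\ne0\qquad\text{for all }k\in\NN.
\end{equation}
Suppose that $d_{k-1}>0$; the other sign is symmetric.
By \eqref{equ:Step1}, $-d_{k-1}<t_k<0$.
Both $x_3^{(k-1)}$ and $Z(t_k)$ are therefore at most $1-|t_k|$, and so is their convex combination $x_2^{(k)}$.
Hence $x_2^{(k)}-\gamma(t_k)=x_2^{(k)}+|\gamma(t_k)|\in[-1,1]$. The projection in \eqref{equ:Step23} is inactive, which gives \eqref{equ:NoClip}.

Put $\theta_k=1/|t_k|$, and let $e_k$ be the choice made in \eqref{equ:Step1} during sweep $k$. Then
\[
 \theta_k=\frac1{|d_0|}+2k-1+\sum_{j=1}^ke_j,\qquad \frac1{|d_k|}=\theta_k+1.
\]
The numbers $d_k$ alternate in sign and strictly decrease in absolute value.
So the argument of the first step never repeats, and the run is generated by fixed assignment functions.
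Since $\theta_k\ge3k/2$, we have $\dist(\bx^{(k)},S)^2=t_k^2+d_k^2/2\le k^{-2}$ and $F_2(\bx^{(k)})\le2t_k^2\le k^{-2}$.
By \eqref{equ:Dom} and $\psi(t)\le t$ for $t\ge0$, it follows that $f(\bx^{(k)})\le\psi(k^{-2})\le2^{-k}$. This completes Property~2).

\emph{4) The phase.}
For $j>k$ we have $1/|d_{j-1}|\ge\theta_k+j-k$. As $\Lambda$ is nondecreasing,
\begin{equation}
\label{equ:Tail}
 \sum_{j>k}e_j\le 2^{-\theta_k}/\Lambda(\theta_k).
\end{equation}
In particular, $\theta_k=2k+O(1)$. Define the phase by
\[
 s=\frac1{|d_0|}+\sum_{j\ge1}e_j .
\]
For $\varepsilon=0$ it equals $1/|d_0|$.
For $\varepsilon=1$, varying $e_1$ and choosing $e_j=0$ for $j\ge2$ produces an interval of phases of positive length.

Let $n\ge2$ and $b_n\le\theta_k<b_{n+1}$.
Modulo $1$, the numbers $\theta_k$ and $s$ differ by the sum in \eqref{equ:Tail}, and $\Lambda(\theta_k)\ge\max\{L_{n-1},L_n\}$.
Hence $|\zeta_i(\theta_k)-\zeta_i(s)|\le2^{-\theta_k}$ for $i=n-1,n$. Consequently,
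\begin{equation}
\label{equ:zk}
 Z(t_k)=z_k+o(1)\qquad(k\to\infty),
\end{equation}
where $z_k$ is a convex combination of $\zeta_{n-1}(s)$ and $\zeta_n(s)$, and where $z_k=\zeta_n(s)$ for all $k$ in
\[
 K_n=\{k:b_n+1\le\theta_k<b_{n+1}\}.
\]

\emph{5) The motion along $S$.}
Let $m_k=(x_2^{(k)}+x_3^{(k)})/2$ and $\lambda_k=|t_k|/4=1/(8k)+O(k^{-2})$.
Inserting $x_2^{(k)}=m_k+d_k/2$ and $x_3^{(k-1)}=m_{k-1}-d_{k-1}/2$ into \eqref{equ:Step23} gives
\[
 m_k=(1-\lambda_k)m_{k-1}+\lambda_kZ(t_k)+\tfrac12\lambda_kd_{k-1}-\tfrac12(d_{k-1}+d_k).
\]
Because the signs alternate, $|d_{k-1}+d_k|=(2+e_k)|d_{k-1}d_k|=O(k^{-2})$. Together with \eqref{equ:zk}, this yields
\[
 m_k=(1-\lambda_k)m_{k-1}+\lambda_k(z_k+r_k),\qquad r_k\to0.
\]
So, for large $l$ and $k>l$, the number $m_k$ is a convex combination of $m_l$ and the numbers $z_j+r_j$ with $l<j\le k$. The weight of $m_l$ is at most $\exp(-\sum_{l<j\le k}\lambda_j)$.

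If $\zeta_n(s)\to a$, then $z_k\to a$, and $\sum\lambda_k=\infty$ implies $m_k\to a$.
For the converse, note that $K_n$ is a set of consecutive integers with
\[
 \sum_{k\in K_n}\lambda_k=\tfrac18\log(b_{n+1}/b_n)+O(1)\longrightarrow\infty .
\]
Hence $m_{\max K_n}-\zeta_n(s)\to0$, and convergence of $m_k$ implies convergence of $\zeta_n(s)$.
Since $\bx^{(k)}-(0,m_k,m_k)\to0$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
Apply Proposition~\ref{prop:Realize} to the target sequence of Lemma~\ref{lem:Code}.
Every limit of a run from $\Omega$ then lies in $S_A$.
The phases of the runs of $f_0$ from $U$ include an interval of positive length, and so do those of the runs of $f_1$ from $\bx^{(0)}$.
Thus every point of $S_A$ is a limit in both cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Hyp}]
The non-hyperarithmetical numbers in $[-1,1]$ form a $\Sigma^1_1$ set $A$. Let $f$ be the corresponding function $f_1$.
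If a run from $\Omega$ had a hyperarithmetical modulus $\mu$, then $S_A$ would contain a $\mu'$-computable point by Proposition~\ref{prop:Upper}.
This point would be hyperarithmetical, a contradiction.
\end{proof}

% ======================================================================
\section{Reachability when all runs converge}
\label{sec:AllConv}

The function in Corollary~\ref{cor:Hyp} also has divergent runs, and Proposition~\ref{prop:Upper} shows that this cannot be avoided.
We now answer Question~\ref{q:Conv} by showing that the proposition describes the only obstruction.

\begin{theorem}
\label{thm:AllConv}
For a nonempty set $A\subset[-1,1]$, the following are equivalent.
\begin{enumerate}
\item There is a computable continuous $f$ with $\M_\R(f)=S$ such that every run converges to a point of $S$ and $\Reach(f,\Omega)=S_A$.
\item $A$ is $\Sigma^1_1$ and contains a $0'$-computable sequence that is dense in $A$.
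\item There is a function as in 1) that is jointly convex, belongs to $\Cinf(\R)$, and has Properties 1)--3) of the function $f_0$ in Theorem~\ref{thm:Main}.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:NonComp}
There is a jointly convex $f\in\Cinf(\R)$ with $\M_\R(f)=S$, unique local minimizers, and computable assignment functions, for which every run converges and the limits of the runs from $\Omega$ are exactly the non-computable points of $S$.
\end{corollary}

\begin{remark}
The main step is to write $A$ as the range of the limit of an everywhere convergent target sequence.
Without computability, the corresponding representation of nonempty analytic sets by functions of the first Baire class goes back to Sierpi\'nski \cite{Sierpinski}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:AllConv}]
Clearly 3) implies 1), and 1) implies 2) by Proposition~\ref{prop:Upper}.
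Assume 2). By Proposition~\ref{prop:Realize}, it suffices to construct a target sequence that converges everywhere and whose limits form the set $A$.
Indeed, the phases of the runs of $f_0$ from $\Omega$ fill $[1/2,\infty)$, which contains a full period.

Let $\{a_i\}$ be the dense sequence, and write $a_i=\lim_na_{i,n}$ with computable rationals $a_{i,n}\in[-1,1]$.
We first construct uniformly computable continuous functions $Q_{j,n}:[-1,1]\to[-1,1]$ such that, for all $j$ and $x$,
\begin{equation}
\label{equ:Q}
 \lim_{n\to\infty}Q_{j,n}(x)\in A\qquad\text{and}\qquad |Q_{j,n}(x)-x|\le\min_{i\le j}|a_{i,n}-x|+\frac3j .
\end{equation}
Fix $j$ and a grid point $r\in[-1,1]\cap\frac1j\ZN$.
Let $i_1(r)$ minimize $|a_{i,1}-r|$ over $i\le j$.
At stage $n>1$, keep the previous index if its value of $|a_{i,n}-r|$ exceeds the minimum over $i\le j$ by at most $1/j$. Otherwise switch to a minimizing index. Call the result $i_n(r)$.
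From some stage on, all $a_{i,n}$ with $i\le j$ stay within $1/(4j)$ of their limits, and after that stage there is at most one switch.
Hence $a_{i_n(r),n}$ converges to a point of $A$.

Let $Q_{j,n}$ equal $a_{i_n(r),n}$ on $[r,r+\frac1j-\frac1{2nj}]\cap[-1,1]$ for each grid point $r$, and interpolate linearly in the gaps.
A fixed $x$ lies in the interval of one fixed $r$ for all large $n$, which gives the first part of \eqref{equ:Q}.
Moreover, $Q_{j,n}(x)$ is always a convex combination of values $a_{i_n(r),n}$ with $|r-x|\le1/j$, and each of them satisfies the required inequality.

Now take $g$, $u_j$, and $P$ from Lemma~\ref{lem:Normal}, and put
\begin{equation}
\label{equ:p}
 p_{0,n}=1,\qquad p_{j,n}(s)=\prod_{i=1}^j\min\{1,n\,u_i(s)\}.
\end{equation}
Define a target sequence by the convex combinations
\[
 \zeta_n=\sum_{j=1}^n(p_{j-1,n}-p_{j,n})\,Q_{j,n}\circ g+p_{n,n}\,Q_{n,n}\circ g .
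\]
If $s\notin P$, let $j$ be the first index with $u_j(s)=0$.
Then $\zeta_n(s)=Q_{j,n}(g(s))$ for all large $n$, and this converges to a point of $A$.
If $s\in P$, let $x=g(s)\in A$ and fix $l\in\NN$.
For large $n$, only terms with $j>l$ have nonzero weight. So \eqref{equ:Q} gives
\[
 \limsup_{n\to\infty}|\zeta_n(s)-x|\le\min_{i\le l}|a_i-x|+3/l .
\]
By density, the right-hand side tends to $0$ as $l\to\infty$.
Thus $\zeta_n(s)\to g(s)$ on $P$, and every point of $A=g(P)$ is a limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:NonComp}]
The set of non-computable numbers in $[-1,1]$ is arithmetical, hence $\Sigma^1_1$.
Let $\xi$ be $0'$-computable but not computable.
The rational translates of $\xi$ in $(-1,1)$ form a dense $0'$-computable sequence in this set.
\end{proof}

% ======================================================================
\section{Functions of two variables}
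\label{sec:Plane}

The next theorem covers the class of functions considered in \cite{BPP}.
It shows that neither Property~4) nor Property~5) of Theorem~\ref{thm:Main} can be achieved for general $A$ with fewer than three variables.

\begin{theorem}
\label{thm:Plane}
Let $f$ be continuous on a rectangle $\R\subset\RN^2$ and convex in each variable, and let $\bx^{(0)}\in\R$.
\begin{enumerate}
\item All but at most four points of $\Reach(f,\bx^{(0)})$ are reached by eventually constant runs, and $\Reach(f,\bx^{(0)})$ is $\sigma$-compact.
\item If $\R$, $f$, and $\bx^{(0)}$ are computable and $\Reach(f,\bx^{(0)})$ is nonempty, then it contains a $0'$-computable point.
\item Suppose that $f$ is jointly convex and that all local minimizers are unique. Then, over all initial vectors, at most two global minimizers are limits of runs that never enter $\M_\R(f)$.
\end{enumerate}
\end{theorem}

\begin{proof}
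1) Let $I_k$ and $J_k$, $k\in\NN$, be the sets of values of $x_1^{(k)}$ and $x_2^{(k)}$ over all runs from $\bx^{(0)}$.
The set-valued map from one variable to the local minimizers in the other has a compact graph, and its values are nonempty intervals.
It therefore maps compact intervals onto compact intervals: a gap in the image would split the original interval into two disjoint nonempty closed sets.
By induction, $I_k$ and $J_k$ are compact intervals.

Let $H$ be the set of $(a,b)\in\M_\R(f)$ with $a\in\bigcup_k I_k$ or $b\in\bigcup_k J_k$. This set is $\sigma$-compact.
Each coordinate of a global minimizer is a local minimizer given the other coordinate. So for each point of $H$, some run arrives at it and stays there.
If $(a,b)$ is reachable but not in $H$, then $b$ lies in no $J_k$, while $\dist(b,J_k)\to0$.
There are at most two such numbers $b$, since the middle one of three would lie in $J_k$ for large $k$.
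The same holds for $a$, which leaves at most four points.

2) If $H\ne\emptyset$, then for some $k$ the runs with $\bx^{(k)}\in\M_\R(f)$ form a nonempty effectively closed set.
It has a $0'$-computable member, whose $k$th iterate is reachable.

Let $H=\emptyset$, and let $(a,b)$ be reachable.
The projection $V$ of $\M_\R(f)$ to the second coordinate is effectively closed, contains $b$, and meets no $J_k$.
The intervals $J_k=[\alpha_k,\beta_k]$ are uniformly effectively closed. So the $\alpha_k$ are uniformly approximable from below and the $\beta_k$ from above.
Hence $\sup_{k\ge n}\alpha_k$ and $\inf_{k\ge n}\beta_k$ are $0'$-computable sequences.
The first decreases to a number $\alpha$, the second increases to a number $\beta$, and $\alpha\le b\le\beta$.
If $\alpha=\beta$, the two sequences approach $b$ from opposite sides, so $b$ is $0'$-computable.
If $\alpha<\beta$, every point of $(\alpha,\beta)$ lies in some $J_k$ and hence not in $V$.
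For a rational $r\in(\alpha,\beta)$, the number $b$ is then $\max(V\cap(-\infty,r])$ or $\min(V\cap[r,\infty))$.
As an extreme point of an effectively closed subset of an interval, it is again $0'$-computable.
The same argument applies to $a$.

3) Now $V$ is a compact interval.
By uniqueness, $x_2^{(k)}\in V$ implies $\bx^{(k+1)}\in\M_\R(f)$.
So if a run never enters $\M_\R(f)$ but converges to $(a,b)\in\M_\R(f)$, then $b$ is an endpoint of $V$, and $a=G_1(b)$.
\end{proof}

\begin{example}
The oracle $0'$ in statement 2) is needed.
Let $\xi\in(0,1)$ be the limit of a computable decreasing sequence of rationals, chosen such that $\xi$ computes $0'$.
The appendix of \cite{BPP} provides a computable convex $\mathcal C^1$ function $g_*\ge0$ with zero set $[-\xi,\xi]$.
Consider $f=(x_1-x_2)^2+g_*(x_1)$ on $[-1,1]^2$.
For $y>\xi$, a sweep maps $(y,y)$ to $(x,x)$, where $x\in(\xi,y)$ solves $2(x-y)+g_*'(x)=0$.
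So the only run from $(1,1)$ decreases to a point with $g_*'=0$, which is $(\xi,\xi)$.
\end{example}

% ======================================================================
\section{Extensions}
\label{sec:Ext}

All constructions relativize, and every analytic set is $\Sigma^1_1$ relative to some oracle.
If computability is dropped, Theorem~\ref{thm:Main} therefore holds for every analytic set $A\subset[-1,1]$, and statement 3) of Theorem~\ref{thm:AllConv} holds for every nonempty one.
In particular, a smooth convex function can have unique local minimizers and only convergent runs, while $\Reach(f,\Omega)$ is not a Borel set.
Examples in $m>3$ variables are obtained by adding $x_4^2+\dots+x_m^2$.

The uniformity of the constructions also determines how hard it is to decide convergence.
The second part of the next result transfers to the Gauss--Seidel method the classical $\Pi^1_1$-completeness of pointwise convergence \cite[Section~33]{Kechris}.

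\begin{corollary}
\label{cor:Complete}
Let $\R=[-1,1]^3$. There are computable sequences $\{f_{1,e}\}_{e\in\NN}$ and $\{f_{0,e}\}_{e\in\NN}$ of jointly convex functions in $\Cinf(\R)$ with minimizer set $S$, where each $f_{0,e}$ has unique local minimizers, such that
\begin{enumerate}
\item $\{e:\text{some run of }f_{1,e}\text{ from }(0,1,0)\text{ converges}\}$ is $\Sigma^1_1$-complete,
\item $\{e:\text{all runs of }f_{0,e}\text{ converge}\}$ is $\Pi^1_1$-complete.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $B\subset\NN$ be $\Sigma^1_1$-complete. Put $A_e=\{0\}$ for $e\in B$ and $A_e=\emptyset$ otherwise.
These sets are uniformly $\Sigma^1_1$, and Theorem~\ref{thm:Main} gives functions for which the set in 1) equals $B$.

For 2), apply Lemma~\ref{lem:Normal} to $A_e$, so that $P\ne\emptyset$ if and only if $e\in B$.
With the functions \eqref{equ:p}, let $\nu_n=\sum_{j=1}^np_{j,n}$.
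Then $0\le\nu_{n+1}-\nu_n\le n+1$, and $\nu_n(s)$ is unbounded exactly for $s\in P$.
List the functions
\[
 \sin\Big(\nu_n+\frac{i}{n+1}(\nu_{n+1}-\nu_n)\Big),\qquad n\in\NN,\quad 0\le i\le n,
\]
in the lexicographic order of $(n,i)$.
The arguments are nondecreasing with increments at most $1$, so this target sequence converges at $s$ if and only if $s\notin P$.
Proposition~\ref{prop:Realize} now gives functions for which the set in 2) equals $\NN\setminus B$.
\end{proof}

% ======================================================================
\section{Summary and discussion}
\label{sec:Summary}

The definition of a reachable minimizer contains one existential quantifier over runs, and this makes the reachable set effectively analytic.
We have shown that, in three variables, joint convexity, smoothness, and an explicitly known segment of minimizers impose no further restriction on which subset of the segment is reached.
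The loss of computable minimizers considered in \cite{BPP} can thus extend to all hyperarithmetical minimizers.
The halting problem suffices to compute some reachable minimizer in two situations: when all runs converge to minimizers, and when there are two variables, $f$ is convex in each, and some minimizer is reachable.

The non-hyperarithmetical limits come from non-hyperarithmetical initial vectors or tie-breaking, since a computable run can only have a $0'$-computable limit.
Corollary~\ref{cor:Hyp} says that such data can be \emph{necessary} for convergence.
Every hyperarithmetical run from $\Omega$ diverges there, although its function values converge effectively and its distance to the minimizers is at most $1/k$.

Our examples use exact minimization in a fixed cyclic order, and all their derivatives vanish on $S$.
They are therefore not real analytic, and not strongly convex in any single variable.
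We make no claim for these narrower classes, for which convergence theorems such as those in \cite{XuYin} are available under additional assumptions.

% ======================================================================
\appendix
\section{Two auxiliary functions}

Recall that $\psi(t)=t\,\E^{-1/t}$ for $t>0$ and $\psi(t)=0$ otherwise.
For $t>0$ we have $\psi'(t)=(1+1/t)\E^{-1/t}>0$ and $\psi''(t)=t^{-3}\E^{-1/t}>0$.

\begin{lemma}
\label{lem:Weight}
Let $b\in\{1,2\}$, $I=[-b,b]$, and $K=[-1,1]^p$.
Let $h(u,\by)$ be smooth on $(I\setminus\{0\})\times K$ with uniformly computable derivatives, and let $\nabla^2_\by h$ be positive definite there.
Then one can compute a smooth function $v:I\setminus\{0\}\to(0,\infty)$ such that
\[
 E(u,\by)=v(u)^2\psi(h(u,\by))\quad(u\ne0),\qquad E(0,\by)=0,
\]
belongs to $\Cinf(I\times K)$, satisfies $0\le E\le u^4$, and makes $u^2+E$ convex.
\end{lemma}

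\begin{proof}
Consider a direction $(a,\bq)\in\RN\times\RN^p$, and put $D=ah_u+\bq\cdot\nabla_\by h$.
For $u\ne0$, the second derivative of $E$ in this direction is
\[
 a^2(v^2)''\psi+4avv'\psi'D+v^2\psi''D^2+v^2\psi'\big(a^2h_{uu}+2a\,\bq\cdot\nabla_\by h_u+\bq\cdot\nabla_\by^2h\,\bq\big),
\]
where $\psi,\psi',\psi''$ are evaluated at $h$.
We drop the nonnegative term $v^2\psi''D^2$.
Let $\kappa>0$ be the least eigenvalue of $\nabla^2_\by h$, and put $\mathbf c=2v'\nabla_\by h+v\nabla_\by h_u$.
The remaining terms that involve $\bq$ are at least
\[
 \psi'\big(2a\,\mathbf c\cdot(v\bq)+\kappa\|v\bq\|^2\big)\ge-a^2\psi'\|\mathbf c\|^2/\kappa .
\]
For $i\in\NN$, let $\Delta_i$ be the compact subset of $I\times K$ on which $2^{-i}\le|u|/b\le2^{1-i}$.
On $\Delta_i$ we can compute bounds for the derivatives of $h$ and a positive lower bound for $\kappa$.
So the second derivative is at least $-C_i(|v|+|v'|+|v''|)^2a^2$ there, with a computable constant $C_i$ that does not depend on $v$.

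By this estimate and the product rule, we can compute $\delta_i>0$ with the following property.
If $|v^{(l)}|\le\delta_i$ on $\Delta_i$ for $0\le l\le i+2$, then on $\Delta_i$ the second derivative above is at least $-2a^2$, we have $E\le u^4$, and all partial derivatives of $E$ of order at most $i$ are bounded by $2^{-i}$.

Let $\chi\ge0$ be a smooth function with computable derivatives that is positive exactly on $(1,4)$, and set
\[
 v(u)=\sum_{j\ge1}c_j\,\chi(2^j|u|/b).
\]
Only the terms $j=i$ and $j=i+1$ contribute on $\Delta_i$, and at every point at least one of the two bumps is positive.
Hence we can compute rationals $c_j>0$ so small that all required bounds hold, and then $v>0$.
Each partial derivative of $E$ tends to zero as $u\to0$, effectively and uniformly in $\by$.
So the extension by zero lies in $\Cinf(I\times K)$.
The Hessian of $u^2+E$ is positive semidefinite for $u\ne0$, and by continuity also for $u=0$.
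\end{proof}

The second function is a homogeneous form of the usual regularized maximum, flattened at the origin.

\begin{lemma}
\label{lem:Max}
There is a convex function $\Phi:[0,\infty)^2\to[0,\infty)$, nondecreasing in each variable and of class $\Cinf$ on every computable square, such that
\[
 \Phi(a,b)\ge\psi(\max\{a,b\}),\qquad\text{with equality if }\min\{a,b\}\le\tfrac12\max\{a,b\}.
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the convolution of $r\mapsto|r|$ with an even smooth probability density that has computable derivatives and is supported in $[-1/3,1/3]$.
Then $\varphi$ is even and convex, $|\varphi'|\le1$, and $\varphi(r)\ge|r|$, with equality for $|r|\ge1/3$. Put $N(0,0)=0$ and
\[
 N(a,b)=\frac{a+b}2\big(1+\varphi(r)\big),\qquad r=\frac{a-b}{a+b}.
\]
This function is convex, because it is the perspective of a convex function composed with a linear map.
It is symmetric, and it is nondecreasing because $2\,\partial N/\partial a=(1+\varphi')+(\varphi-r\varphi')\ge0$.
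Moreover, $N\ge\max\{a,b\}$, with equality if $|r|\ge1/3$, that is, if $\min\{a,b\}\le\frac12\max\{a,b\}$.

Let $\Phi=\psi\circ N$. It remains to check smoothness and computability at the origin.
We have $(a+b)/2\le N\le a+b$.
By homogeneity, the derivatives of $N$ of order $l$ are bounded by computable multiples of $(a+b)^{1-l}$.
Near the origin, each derivative of $\Phi$ is therefore bounded by a computable multiple of $(a+b)^{-c}\,\E^{-1/(a+b)}$ for a computable integer $c$, and this tends to zero effectively.
\end{proof}

% ======================================================================
\begin{thebibliography}{99}

\bibitem{BPP}
{\sc H.~Boche, V.~Pohl, and H.~V. Poor}, {\em Iterative optimization of multidimensional functions on Turing machines under performance guarantees}, preprint, 2025, arXiv:2501.13038.

\bibitem{BoltePauwels}
{\sc J.~Bolte and E.~Pauwels}, {\em Curiosities and counterexamples in smooth convex optimization}, Math. Program., 195 (2022), pp.~553--603, arXiv:2001.07999.

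\bibitem{CantonDrasinGranados}
{\sc A.~Cant\'on, D.~Drasin, and A.~Granados}, {\em Asymptotic values of meromorphic functions of finite order}, Indiana Univ. Math. J., 59 (2010).

\bibitem{Harel}
{\sc D.~Harel}, {\em Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness}, J. ACM, 33 (1986), pp.~224--248.

\bibitem{JacksonManceRoth}
{\sc S.~Jackson, B.~Mance, and S.~Roth}, {\em A non-Borel special alpha-limit set in the square}, 2020, arXiv:2011.05509.

\bibitem{JockuschSoare}
{\sc C.~G. Jockusch, Jr. and R.~I. Soare}, {\em $\Pi^0_1$ classes and degrees of theories}, Trans. Amer. Math. Soc., 173 (1972), pp.~33--56.

\bibitem{Kechris}
{\sc A.~S. Kechris}, {\em Classical Descriptive Set Theory}, Springer-Verlag, New York, 1995.

\bibitem{LeeBocheKutyniok}
{\sc Y.~Lee, H.~Boche, and G.~Kutyniok}, {\em Computability of optimizers}, IEEE Trans. Inf. Theory, 70 (2024), pp.~2967--2983.

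\bibitem{Moschovakis}
{\sc Y.~N. Moschovakis}, {\em Descriptive Set Theory}, 2nd ed., American Mathematical Society, Providence, RI, 2009.

\bibitem{Neumann}
{\sc E.~Neumann}, {\em Computational problems in metric fixed point theory and their Weihrauch degrees}, Log. Methods Comput. Sci., 11 (2015), arXiv:1506.05127.

\bibitem{Powell}
{\sc M.~J.~D. Powell}, {\em On search directions for minimization algorithms}, Math. Program., 4 (1973), pp.~193--201.

\bibitem{Sacks}
{\sc G.~E. Sacks}, {\em Higher Recursion Theory}, Springer-Verlag, Berlin, 1990.

\bibitem{Sierpinski}
{\sc W.~Sierpi\'nski}, {\em Sur une propri\'et\'e caract\'eristique des ensembles analytiques}, Fund. Math., 10 (1927), pp.~169--171.

\bibitem{Weihrauch}
{\sc K.~Weihrauch}, {\em Computable Analysis}, Springer-Verlag, Berlin, 2000.

\bibitem{XuYin}
{\sc Y.~Xu and W.~Yin}, {\em A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion}, SIAM J. Imaging Sci., 6 (2013), pp.~1758--1789.

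\end{thebibliography}

\end{document}
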